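# Exact Equalized Odds and Its Price under Measurement Policy Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Hospitals differ in which tests they order, for whom, and when they stop. We study binary classifiers that satisfy equalized odds exactly under every such policy, with no data from the target domain. The setting is a finite sequential process in which all actions are recorded and the law of each result, given the label and the record so far, is stable. We construct a randomized score that is fair at every threshold in every domain and is at least as informative as any other such score. If policies and group composition may depend on the label, its worst-case error is the smallest among all classifiers, fair or not.

If policies depend only on the record, fairness has a price. Suppose that for each group and policy, some classifier has advantage (true minus false positive rate) at least $t$. The advantage that a single fair classifier can always retain lies between $t^2$ and $t/(2-t)$, and is asymptotic to $2t/\sqrt{\pi\ln(1/t)}$ as $t\to0$. In particular, the worst-case balanced error at most doubles.

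The score uses the order in which tests were performed. For conditionally independent tests with full support, a fair classifier that ignores the order does no better than one that deletes every optional test.

**Keywords:** algorithmic fairness, domain adaptation, missing data, comparison of experiments

## 1 Introduction

Clinical prediction models are trained on records that reflect decisions as well as physiology. A laboratory value exists because someone ordered it, often in response to an earlier value [1], and testing rates can differ between patient groups [9]. When a model moves to another hospital, the tests may work as before while the policy for ordering them changes. Error rates that were balanced in training can then diverge.

Singh, Singh, Mhasawade and Chunara [22] formulate fair domain adaptation using causal graphs. They keep the features whose relevant distributions are invariant and impose fairness on the source data. Their main clinical example is a change in how often one test is ordered, which they handle by deleting that test. In a real record, however, nearly every measurement depends on some policy. Schrouff et al. [21] find that feature selection leaves no usable variables in their health record application.

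For accuracy alone, much of this difficulty disappears. If orders depend only on recorded information, the Bayes classifier does not depend on the policy [19, 20]. Its error rates do, so this invariance gives no fairness guarantee. We ask how much accuracy is compatible with such a guarantee.

**Contributions.** We answer this question for binary labels and finite processes with recorded actions and stable result probabilities.

1. We construct an optimal score that satisfies equalized odds in all domains (Theorem 1). Over shifts that may depend on the label, its error equals the Bayes error of the hardest domain. Neither fairness nor the absence of target data raises the worst-case error.
2. For policies that see only the record, we bound the price of fairness and determine it asymptotically at both extremes, including the constants (Theorem 2).
3. For conditionally independent tests with full support, we show that deleting optional tests is optimal among classifiers that ignore the order of testing (Theorem 3). In that model the order is irrelevant to the Bayes classifier but can be essential for fairness.

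We also give a polynomial-time approximation for processes described by a list of states, with fairness kept exact. Two examples show that the accuracy guarantees can fail with three labels, or when actions change the label.

## 2 Related work

**Fairness.** Hardt, Price and Srebro [13] obtain the error rates attainable under equalized odds by intersecting the groups' ROC regions. This is the one-step case of our recursion. Missing data are known to affect fairness [15], and fairness interventions have been adapted to them for a fixed distribution [12].

**Domain adaptation.** Changes in missingness are studied for accuracy in [19, 26]. Causal methods can use some descendants of shifted variables [23, 24]. Kühne, Schur and Peters [17] give conditions under which an invariant feature set is worst-case optimal, and examples where it is not. These methods do not equalize error rates.

**Fairness and domain adaptation.** The closest work is [22], whose worst-case theorem does not cover equalized odds. Later results bound violations under bounded shifts [10] or preserve equalized odds when the features have a fixed law given label and group [2]. Under policy shift that law changes, possibly by a large amount. Causal fairness criteria under mechanism shift are treated in [27].

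**Mathematical tools.** Theorem 1 uses Blackwell's comparison theorem [6], the lattice structure of experiments with two hypotheses (see [5]), and concavification as in repeated games [4]. Robust testing [7, 14] bounds error probabilities over a family of laws, whereas we need them to be constant. Theorem 2 uses Burkholder's method of special functions [8]; see also [3]. The failure of a linear bound is related to the phenomenon in [16], and our extremal process resembles the staircase constructions of [11]. The normal law enters as it does in [18]. Our rounding step follows the idea of channel degradation in [25].

## 3 Problem setup

A patient has a label $Y\in\{0,1\}$ and a sensitive attribute $A$ with finitely many values, at least two.

A *process* is a finite rooted tree of histories. At a non-leaf history $h$, an action $u$ is chosen from a nonempty set of allowed actions. A result $x$ is drawn with probability $p_y(x\mid h,u)$, where $y$ is the label, and the history becomes $hux$. The leaves are the complete *records*. Stopping is an action, so a minimum standard of care is expressed by the histories at which stopping is allowed. At the root, the action is the value of $A$ and has a single dummy result.

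A *policy* $q$ assigns a distribution over actions to every non-leaf history. Write $P_y^q$ for the resulting law of the record, and $P_{y,a}^q$ for this law when the root action is $a$.

A *domain* is a pair $(q_0,q_1)$, under which a patient with label $y$ has a record drawn from $P_y^{q_y}$. At the root, $q_y$ is the law of $A$ given $Y=y$, so group sizes and base rates may shift. A domain is *ignorable* if $q_0$ and $q_1$ agree below the root. Other domains model clinicians who have some knowledge of the label.

The model encodes two assumptions, which hold throughout except in Proposition 1.

**Assumption 1 (Invariance of results).** The probabilities $p_y(x\mid h,u)$ are the same in all domains.

**Assumption 2 (Recorded actions).** The record contains $A$ and all actions and results, in order.

We treat $p_y$ as known until Section 5.4.

### 3.1 Fair classifier

A classifier $f$ maps records to probabilities of predicting 1, and $Pf$ denotes its mean under $P$. For weights $w=(w_0,w_1)\ge0$, its error in a domain is

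$$\operatorname{err}_w(f;q_0,q_1)=w_0P_0^{q_0}f+w_1P_1^{q_1}(1-f).$$

Taking $w$ to be the class probabilities gives the misclassification rate. Taking $w=(\frac12,\frac12)$ gives the balanced error. The *advantage* is $P_1^{q_1}f-P_0^{q_0}f$.

**Definition 3.1 (EO [13]).** The violation of $f$ in a domain is $\max_{y,a,a'}|P_{y,a}^{q_y}f-P_{y,a'}^{q_y}f|$. Equalized odds holds when the violation is zero.

**Definition 3.2 (Robust fairness).** A classifier is *robustly fair* if it satisfies EO in every ignorable domain. A *score* is a randomized function of the record with finitely many values. It is robustly fair if it is independent of $A$ given $Y$ in every ignorable domain.

Our question is: **How accurate can a robustly fair classifier be?**

### 3.2 An illustrative example

A hospital orders one of two tests. The *rule-in* test confirms the disease in half of the sick patients and is otherwise inconclusive. The *rule-out* test excludes it in half of the healthy patients and is otherwise inconclusive.

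For balanced error, the Bayes classifier has false and true positive rates $(0,\frac12)$ with the first test and $(\frac12,1)$ with the second. It is fair when both groups receive the same test and has violation $\frac12$ when they receive different ones. Both result fields depend on the policy, so feature selection deletes both.

Instead, follow every conclusive result. Predict 1 with probability $\frac13$ after an inconclusive rule-in test, and with probability $\frac23$ after an inconclusive rule-out test. The rates are now $(\frac13,\frac23)$ under every policy.

Next, suppose the hospital chooses 20 conditionally independent tests adaptively. Applying the rule above to each and taking a majority vote is robustly fair, with balanced error about 6.5%. One can do much better. If $i$ rule-in tests and $20-i$ rule-out tests are all inconclusive, the two likelihoods are $2^{-i}$ and $2^{-(20-i)}$. The balanced Bayes error is thus at most $2^{-11}$ under every ignorable policy. Theorem 2 then gives a robustly fair classifier with error at most $2^{-10}$, which is below 0.1%.

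## 4 Joint causal graphs and policy shift

Processes also describe many of the causal graphs used in [22]. A feature whose mechanism may shift becomes an action, and a feature with a stable mechanism becomes a result.

Consider a causal DAG on finite variables without hidden confounding. Suppose that $A$ has no parents other than context variables, the mechanism of $Y$ is stable, and no shifted feature is an ancestor of $Y$. List first the features $\mathbf X^\circ$ that are neither shifted nor descended from a shifted feature. Their law given $(A,Y)$ is stable. List the remaining features in topological order. Every domain of the graph is then a domain of the resulting process.

A feature set that is d-separated from the context variables given $(A,Y)$, as [22] requires for EO, lies inside $\mathbf X^\circ$. An exact EO classifier on such a set is therefore robustly fair, and the score below is at least as accurate. The score can also use laboratory values downstream of a shifted treatment.

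The process lets shifted mechanisms depend on all earlier variables, so it may allow more shifts than the graph does. Our optimality statements refer to the process.

## 5 Fair domain adaptation

We first show that exact fairness under small ignorable shifts already implies fairness under all shifts. Complete proofs are in Appendices A–E.

**Lemma 1.** For a classifier $f$, the following are equivalent.

1. EO holds on a nonempty relatively open set of ignorable domains.
2. There are constants $c_0,c_1$ with $P_y^qf=c_y$ for all $y$ and $q$.
3. EO holds in every domain.

Such exact invariance can be very costly outside our setting.

**Proposition 1.** For every $\delta\in(0,\frac12)$, there are models of each of the following kinds in which a fixed classifier has misclassification rate at most $\delta$ under every policy.

1. The label is binary, an action affects it, and every robustly fair classifier has advantage zero.
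2. Assumptions 1 and 2 hold with three equally likely labels, and every robustly fair classifier has misclassification rate at least $\frac12$.

### 5.1 Fair domain adaptation under arbitrary policies

An *experiment* is a pair $E=(e_0,e_1)$ of distributions on a finite set. Its *risk function* is

$$\rho_E(w)=\sum_z\min\{w_0e_0(z),\,w_1e_1(z)\}.$$

A *garbling* of $E$ is obtained by applying one Markov kernel to both distributions.

Set $\rho_h(w)=\min(w_0,w_1)$ at leaves, and define recursively

$$\rho_{h,u}(w)=\sum_x\rho_{hux}\big(w_0p_0(x\mid h,u),\,w_1p_1(x\mid h,u)\big),\tag{1}$$

$$\rho_h(w)=\max\Big\{\sum_u\rho_{h,u}(w^u):\ w^u\in\mathbb R_+^2,\ \sum_uw^u=w\Big\}.\tag{2}$$

Let $\rho$ be the function at the root.

**Theorem 1 (Optimal fair score).** For every process there are a score $Z$ and an experiment $(e_0,e_1)$ with the following properties.

**(a)** In every domain and group, $Z$ has law $e_y$ given $Y=y$.

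**(b)** For every $w$, the rule $f_w=\mathbf 1\{w_1e_1(Z)\ge w_0e_0(Z)\}$ has error $\rho(w)$ in every domain, and

$$\rho(w)=\min_f\max_{q_0,q_1}\operatorname{err}_w(f;q_0,q_1)=\max_{q_0,q_1}\min_f\operatorname{err}_w(f;q_0,q_1),$$

where $f$ ranges over all classifiers.

**(c)** The label-conditional laws of every robustly fair score form a garbling of $(e_0,e_1)$.

*Proof sketch.* Each action, followed by the scores already built below it, yields an experiment. Equation (2) defines the most informative common garbling of these experiments. We read the record backwards and garble at each step, so that the law of the output no longer depends on the action taken. The maximizing splits in (2) define a hardest domain. ∎

By Lemma 1, $f_w$ is optimal among robustly fair classifiers in each individual domain. By (b), it is also worst-case optimal over all domains under any weaker constraint, such as approximate EO or equality of opportunity.

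### 5.2 Fair domain adaptation under ignorable policies

The hardest domain in Theorem 1 may have a label-dependent policy. A modeller who expects only ignorable shifts has a more demanding benchmark:

$$J=\min_q\max_f\,(P_1^qf-P_0^qf).$$

This is the advantage for the least informative group and policy, when the classifier is tailored to both and need not be fair. Let $J_{\rm fair}=1-\rho(1,1)$ be the best advantage of a robustly fair classifier. Define

$$g(t)=\inf\{J_{\rm fair}:\ \text{processes with }J\ge t\}.$$

**Theorem 2 (Price of robust fairness).** For $0<t<1$,

$$t^2\le g(t)\le\frac{t}{2-t}.$$

As $t\to0$,

$$g(t)=(1+o(1))\,\frac{2t}{\sqrt{\pi\ln(1/t)}}.$$

These guarantees do not depend on the number of steps, actions or groups. An informative robustly fair classifier therefore exists exactly when the record is informative for every group and ignorable policy.

If the balanced Bayes error is at most $e\le\frac12$ for all of these, robust fairness is attainable with error at most $2e(1-e)$. Some processes require $2e/(1+2e)$, so the factor 2 is sharp. For weak signals, no constant fraction of the advantage can be guaranteed, but the loss is only the square root of a logarithm.

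### 5.3 Classifiers that ignore the order of testing

Records are often reduced to test values and missingness indicators, as in the case study of [22]. We call a classifier *order-blind* if it depends only on $A$, the set $S$ of tests performed, and their results $x_S$.

Consider $n$ tests that are independent given $(A,Y)$, with every result having positive probability. Each may be performed at most once, in any order. Stopping is allowed when $S$ belongs to a nonempty family $\mathcal W$ that is closed under supersets. A test is *mandatory* if it belongs to every member of $\mathcal W$, and *optional* otherwise.

**Theorem 3 (Necessity of the order).** In this model, let $f$ be order-blind.

**(a)** If $f$ is robustly fair, a classifier that uses only $A$ and the mandatory tests has the same error rates in every group and domain.

**(b)** Suppose that a set $S$ and its complement both belong to $\mathcal W$, and that in each group the results of each of these two sets have likelihood ratio in $[1/\Lambda,\Lambda]$. If $f$ has violation at most $\epsilon$ in every ignorable domain, its advantage when all tests are performed is at most $4(1+\Lambda)\epsilon$ in each group.

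For example, let all tests have the same informative law in all groups, and let any $k<n$ of them suffice. By (a), no order-blind robustly fair classifier beats guessing. The likelihood ratio test on the *first* $k$ results is robustly fair and has error exponentially small in $k$.

### 5.4 Proposed algorithm

**Algorithm 1: Backward equalization**

*Training.* Visit the histories from the leaves to the root. At each $h$:

1. Compute an experiment $E_h$ with risk function $\rho_h$. At a leaf, it has one outcome.
2. For each action $u$, form the experiment $E_{h,u}$ that draws $x$ from $p_y(\cdot\mid h,u)$ and then an outcome of $E_{hux}$.
3. Find a kernel $\Gamma_{h,u}$ that garbles $E_{h,u}$ into $E_h$.

*Prediction.* Start at the observed leaf, with $Z$ equal to its single outcome. For each step $(h,u,x)$ of the record, from last to first, replace $Z$ by a draw from $\Gamma_{h,u}(\cdot\mid x,Z)$. Return $Z$.

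The tree need not be enumerated if it is described by *states*. A history's state must determine whether it is a leaf, its actions, their result probabilities, and the states of its children.

**Proposition 2.** Suppose a process of depth $H$ is given by a list of states with rational probabilities. In time polynomial in the input size and $1/\epsilon$, one can construct a score that satisfies Theorem 1(a) exactly and has error at most $\rho(w)+\epsilon(w_0+w_1)$ for all $w$.

Suppose instead that the construction uses estimates within total variation $\eta$ of every $p_y(\cdot\mid h,u)$. Then in every domain, each rule $f_w$ has violation at most $2H\eta$ and error at most $\rho(w)+(\epsilon+2H\eta)(w_0+w_1)$.

## 6 Limitations and Discussion

**Knowledge of the process.** The result probabilities must be known or estimated for every allowed action, including actions that are rare at the source. The number of states can be exponential in the number of distinct tests. We have not evaluated the method on clinical data.

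**Addressable shifts.** Assumption 1 can fail if treatment changes the label, or if clinicians act on unrecorded information that predicts results beyond the label. Proposition 1 shows that the first restriction cannot simply be dropped. Theorem 3 makes no claim about dependent tests.

**Equity.** The score is randomized, and it gives well-measured patients the error rates available to poorly measured ones. By Lemma 1, equal rates across policies are unavoidable for exact robust fairness. Accuracy can be improved by tightening the testing protocol, and (1)–(2) quantify the gain from each such change.

## 7 Conclusion and future work

For binary labels and finite processes with stable results and recorded actions, equalized odds can be guaranteed under all policies without deleting the affected features. The worst-case cost is zero under label-dependent shifts and at most a factor of two in balanced error under ignorable ones. Open problems include the exact curve $g$, learning the score without a state model, and approximate fairness when actions affect the label.

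## Appendix A. Lemma 1 and Proposition 1: Invariance and two examples

*Proof of Lemma 1.* Statement 2 implies 3 because $P_{y,a}^q$ is itself the law under a policy. Statement 3 implies 1.

Assume 1. For $a\ne a'$, the difference $P_{y,a}^qf-P_{y,a'}^qf$ is a polynomial in the action probabilities. It vanishes on a relatively open subset of a product of simplices, and hence on the whole product. Its two terms depend on the policy in disjoint subtrees, so both are constant and equal. Averaging over the root action gives 2. ∎

*Proof of Proposition 1.* In both examples, all groups follow the same model and their policies vary separately. As above, robust fairness forces the law of the prediction given the label to be independent of the policy. Fix a group.

(1) A uniform bit $x$ is observed, and then an action $u\in\{1,2,3\}$ is chosen. The label is 1 with probability $\theta_{xu}\in(0,1)$. These six numbers are distinct and satisfy $|\theta_{xu}-x|\le\delta$. Predicting $x$ has error at most $\delta$.

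If $f$ has constant rates $c_0,c_1$, then every map $x\mapsto u(x)$ satisfies

$$\sum_x\theta_{x,u(x)}\big(f(x,u(x))-c_1\big)=0=\sum_x(1-\theta_{x,u(x)})\big(f(x,u(x))-c_0\big).$$

Varying $u(0)$ shows that $b_1=\theta_{0u}(f(0,u)-c_1)$ and $b_0=(1-\theta_{0u})(f(0,u)-c_0)$ do not depend on $u$. Thus

$$(1-\theta)b_1-\theta b_0=\theta(1-\theta)(c_0-c_1)$$

holds for three distinct values of $\theta$. Comparing quadratic coefficients gives $c_0=c_1$.

(2) Let $Y$ be uniform on $\{0,1,2\}$. A first result $j$ equals $Y$ with probability $\delta$ and is otherwise uniform on the other two labels. An action $u\in\{0,1,2\}\setminus\{j\}$ is chosen. The second result is $x=Y$ if $Y\ne j$, and $x=u$ if $Y=j$. Predicting $x$ has error $\delta$.

Let $f(j,u,x)$ be the law of a robustly fair prediction, and vary the action at one value of $j$. The labels $y\ne j$ show that $f(j,u,y)$ does not depend on $u$. The label $j$ shows that $f(j,u,u)$ does not depend on $u$. Hence $f$ depends only on $j$, and its accuracy is at most $\max\{\delta,(1-\delta)/2\}\le\frac12$. ∎

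## Appendix B. Theorem 1: Optimal fair score

We use two classical facts.

**(F1)** Risk functions are exactly the concave, positively homogeneous, piecewise linear functions $r$ on $\mathbb R_+^2$ with $0\le r(w)\le\min(w_0,w_1)$.

Risk functions clearly have these properties. Conversely, consider the polygonal region of pairs $(\alpha,\beta)$ with $w_0\alpha+w_1\beta\ge r(w)$ for all $w$. Its boundary contains a convex monotone path from $(0,1)$ to $(1,0)$. Take one outcome for each edge, with probabilities $(\Delta\alpha,-\Delta\beta)$. The vertices are then the error pairs of the likelihood ratio tests, so this experiment has risk function $r$.

**(F2)** (Blackwell [6].) For experiments with two hypotheses, $E'$ is a garbling of $E$ if and only if $\rho_{E'}\ge\rho_E$ everywhere.

*Construction.* Suppose the experiments $E_{hux}$ exist. By (1), $\rho_{h,u}$ is the risk function of $E_{h,u}$. The function $\rho_h$ in (2) is nonnegative, homogeneous, concave and piecewise linear, being the value of a linear program with right-hand side $w$. It is at most $\min(w_0,w_1)$ because

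$$\sum_u\min(w_0^u,w_1^u)\le\min(w_0,w_1).$$

So $E_h$ exists by (F1). Since $\rho_h\ge\rho_{h,u}$, the kernel $\Gamma_{h,u}$ exists by (F2). Let $(e_0,e_1)$ be the root experiment and $Z$ the output of Algorithm 1.

*Part (a).* Start the process at $h$ with label $y$ and any policy, and run the backward pass up to $h$. We claim that its output has the $y$-th law of $E_h$. This holds at leaves. Given the action $u$, induction shows that the input to $\Gamma_{h,u}$ has the $y$-th law of $E_{h,u}$. The output therefore has the claimed law given each action. At the root, this proves (a).

*Part (b).* By (a), $f_w$ has error $\rho(w)$ in every domain.

For a fixed domain, let $b_h(w)$ be the Bayes error of the process started at $h$. It is the sum over leaves of the smaller weighted probability. Hence

$$b_h(w)=\sum_{u,x}b_{hux}\big(w_0^up_0(x\mid h,u),\,w_1^up_1(x\mid h,u)\big),\qquad w_y^u=w_yq_y(u\mid h).$$

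The vectors $w^u$ range over all splits of $w$, and policies in different subtrees can be chosen separately. By induction, the maximum of $b_h(w)$ over domains is $\rho_h(w)$. Therefore

$$\rho(w)=\max_{q_0,q_1}\min_f\operatorname{err}_w\le\min_f\max_{q_0,q_1}\operatorname{err}_w\le\rho(w).$$

*Part (c).* Apply Lemma 1 to the indicator of each value of a robustly fair score. Its label-conditional laws form the same experiment $E'$ in all domains. Thus $\rho_{E'}(w)$ is at least the Bayes error of every domain, so $\rho_{E'}\ge\rho$. Now apply (F2). ∎

## Appendix C. Theorem 2: Price of robust fairness

Theorem 1(b) with $w=(1,1)$ gives

$$J_{\rm fair}=\max_f\Big(\min_qP_1^qf-\max_qP_0^qf\Big)=\min_{q_0,q_1}\operatorname{TV}(P_0^{q_0},P_1^{q_1}).\tag{3}$$

Let $\ell_y(h)$ be the product of the result probabilities along $h$. Discard histories with $\ell_0=\ell_1=0$, and put

$$m(h)=\frac{\ell_1(h)-\ell_0(h)}{\ell_1(h)+\ell_0(h)},\qquad \bar p(x\mid h,u)=\frac{\ell_0(hux)+\ell_1(hux)}{\ell_0(h)+\ell_1(h)}.$$

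The mixture $\bar P^q=(P_0^q+P_1^q)/2$ has result probabilities $\bar p$, and $\sum_x\bar p(x\mid h,u)\,m(hux)=m(h)$. On records, $P_1^q=(1+m)\bar P^q$ and $P_0^q=(1-m)\bar P^q$. In particular, $J=\min_q\bar P^q|m|$.

Suppose a function $\chi$ from records to $[-1,1]$ satisfies

$$\bar P^q\chi=0\quad\text{and}\quad\bar P^q(\chi m)\ge\beta\qquad\text{for all }q.\tag{4}$$

Then $f=(1+\chi)/2$ has $P_1^qf\ge(1+\beta)/2$ and $P_0^qf\le(1-\beta)/2$. By (3), $J_{\rm fair}\ge\beta$.

### C.1 Bounds for all $t$

The choice $\chi=m$ satisfies (4) with $\beta=J^2$, by Jensen's inequality. Hence $g(t)\ge t^2$.

For the upper bound, use the one-step example of Section 3.2 with conclusive probability $t$. It has $J=t$. For constant rates $c_0,c_1$, the rule-in test gives $c_1-c_0\le t(1-c_0)$, and the rule-out test gives $c_1-c_0\le tc_1$. Adding these yields $c_1-c_0\le t/(2-t)$.

### C.2 Reduction to a special function

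**Lemma 2.** Let $B(m,s,v)$ be defined for $|m|\le s\le1$ and $v\in\mathbb R$. Suppose that:

- **(i)** $B$ is convex in $(m,s)$ and nondecreasing in $s$;
- **(ii)** $B$ is convex in $v$, and $B(0,s,\cdot)$ is even;
- **(iii)** $B(m,|m|,v)\le|m+v|$.

Then every process satisfies $J_{\rm fair}\ge B(0,J,0)$.

*Proof.* Put $s(h)=|m(h)|$ at leaves and

$$s(h)=\min_u\sum_x\bar p(x\mid h,u)\,s(hux)$$

elsewhere. Then $|m(h)|\le s(h)\le1$, and $s=J$ at the root.

Let $o$ be a history or a history–action pair, and let $\bar P_o^q$ be the mixture process started there. For $|\alpha|\le1$, define

$$W_o(\alpha)=\max\Big\{\min_q\bar P_o^q(\chi m):\ |\chi|\le1,\ \bar P_o^q\chi=\alpha\text{ for all }q\Big\}.$$

Set $W_o=-\infty$ elsewhere. It suffices to consider deterministic policies, so this is a finite linear program. It is feasible with $\chi\equiv\alpha$. Thus $W_o$ is concave and piecewise linear on $[-1,1]$. With $V_o(v)=\max_\alpha\{\alpha v+W_o(\alpha)\}$, convex duality gives

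$$W_o(\alpha)=\inf_v\{V_o(v)-\alpha v\}.\tag{5}$$

We show by induction that $V_h\ge B(m(h),s(h),\cdot)$. At a leaf, $V_h(v)=|m(h)+v|$, so this is (iii).

Elsewhere, $\chi$ can be chosen separately in each subtree. This gives $W_h\ge\min_uW_{h,u}$ and

$$V_{h,u}(v)\ge\sum_x\bar p(x\mid h,u)V_{hux}(v)\ge B(m(h),s(h),v).$$

The last step uses induction and (i).

Let $\alpha v+\beta$ be an affine minorant of the right-hand side. By (5), $W_{h,u}(\alpha)\ge\beta$ for all $u$. Hence $W_h(\alpha)\ge\beta$ and $V_h(v)\ge\alpha v+\beta$. By (ii), $B(m(h),s(h),\cdot)$ is the supremum of its affine minorants. This completes the induction.

At the root, (ii) and (5) give $W(0)\ge B(0,J,0)$, which is (4). ∎

### C.3 The asymptotic lower bound

Fix $\lambda\in(0,1)$ and $K\ge1$. Let $N$ be a standard normal variable conditioned on $|N|\le K$, with density $\varphi_K$. Let $\psi$ be the even $C^2$ function with

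$$\psi(0)=\psi'(0)=0,\qquad\psi''(r)=\tfrac12\min(1,r^{-2}).$$

Then $|\psi'|\le1$, and $\psi(r)/r$ increases to 1 as $r\to\infty$. Choose $L\ge2$ so large that

$$\lambda(1+1/L)^2\le1,\qquad K\sqrt{2/L}\le1-\sqrt\lambda,\qquad\psi(L)\ge\sqrt\lambda\,L.\tag{6}$$

For $0<s\le1$, define

$$\tau=L+\ln(1/s),\qquad\kappa=\lambda\sqrt{2/\tau},\qquad b=\lambda^2s/\tau,$$

$$\Psi(b,v)=b\,\psi(v/b),\qquad D(s,v)=\lambda s-\Psi(b,v),\qquad\sigma(s,v)=\kappa\max(D,0).$$

Put $\sigma(0,v)=0$. Our function is

$$B(m,s,v)=\mathbb E\,|m+v+\sigma(s,v)N|.$$

With $r=v/b$, we have $\Psi\ge0$ and

$$\Psi_b=\psi(r)-r\psi'(r)\le0,\qquad\Psi_{bb}=\frac{r^2\psi''(r)}b\le\frac1{2b},\qquad|\Psi_v|\le1,\qquad0\le\Psi_{vv}\le\frac1{2b}.$$

*Condition (i).* Primes on $\kappa$ and $b$ denote derivatives in $s$. Direct calculation gives

$$\kappa'=\frac\kappa{2\tau s},\qquad-\frac{\kappa'}s\le\kappa''\le0,\qquad b'=\frac{\lambda^2}\tau\Big(1+\frac1\tau\Big),\qquad b''\ge0.$$

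It follows that $D\le\lambda s$, $D_s\ge\lambda$ and $D_{ss}\ge-b'^2/(2b)$. By (6),

$$(\kappa D)_{ss}=\kappa''D+2\kappa'D_s+\kappa D_{ss}\ge\lambda\kappa'-\frac{\kappa b'^2}{2b}=\lambda\kappa'\Big[1-\lambda\Big(1+\frac1\tau\Big)^2\Big]\ge0.$$

So $\sigma$ is convex in $s$. It is nonnegative and tends to 0 as $s\to0$, so it is also nondecreasing. The function $(z,\sigma)\mapsto\mathbb E|z+\sigma N|$ is convex, and nondecreasing in $\sigma\ge0$. Composition gives (i).

*Condition (ii).* Evenness is immediate. Fix $m$ and $s$, and write $z=m+v$. We have $B\ge|z|$, with equality outside the open set $I=\{v:|z|<K\sigma\}$. At every point outside $I$, therefore, $B$ has a supporting line.

On $I$, write $B=\sigma\Theta(\xi)$, where $\xi=z/\sigma$ and $\Theta(\xi)=\mathbb E|\xi+N|$. For $|\xi|<K$,

$$\Theta''(\xi)=2\varphi_K(\xi),\qquad\Theta(\xi)-\xi\Theta'(\xi)=2\int_{|\xi|}^Kr\varphi_K(r)\,dr\in[0,\Theta''(\xi)].$$

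Differentiating twice gives

$$B_{vv}=\frac{\Theta''}\sigma(1-\xi\sigma_v)^2+(\Theta-\xi\Theta')\sigma_{vv}\ge\frac{\Theta''}\sigma\big[(1-\xi\sigma_v)^2-\sigma|\sigma_{vv}|\big].$$

By (6), $1-\xi\sigma_v\ge1-K\kappa\ge\sqrt\lambda$. Also,

$$\sigma|\sigma_{vv}|\le\frac{\kappa^2\lambda s}{2b}=\lambda.$$

Hence $B_{vv}\ge0$ on $I$. A continuous function with a local supporting line at every point is convex, which proves (ii).

*Condition (iii).* Let $s=|m|$. There is nothing to prove if $\sigma=0$. Otherwise $\Psi(b,v)<\lambda s$. Since $\sqrt\lambda\,s/b\ge L$, (6) gives $\Psi(b,\sqrt\lambda\,s)\ge\lambda s$. Thus $|v|<\sqrt\lambda\,s$, and

$$|m+v|\ge(1-\sqrt\lambda)s\ge K\kappa s\ge K\sigma.$$

Therefore $B=|m+v|$.

Lemma 2 and monotonicity in $s$ now give

$$g(t)\ge B(0,t,0)=\lambda^2\,\mathbb E|N|\;t\sqrt{\frac2{L+\ln(1/t)}}.$$

Let $t\to0$, and then let $\lambda\to1$ and $K\to\infty$. Since $\mathbb E|N|\to\sqrt{2/\pi}$,

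$$\liminf_{t\to0}\frac{g(t)\sqrt{\ln(1/t)}}t\ge\frac2{\sqrt\pi}.$$

### C.4 A matching process

Fix $r\in(0,1)$. For small $t$, let $n$ be the largest integer with $(1-r)r^n>t$. Then $n\sim\ln(1/t)/\ln(1/r)$. Put

$$\gamma=t/n,\qquad a_i=(1-r)r^{i-1},\qquad\theta_i=\gamma/a_i\in(0,1)\qquad(1\le i\le n).$$

All groups follow the same process, with at most $n$ rounds. In round $i$, the action is a sign $u_i\in\{-1,1\}$ and the result is *end* or *continue*. The record is complete after *end* or after round $n$.

Write $S_i=u_1+\dots+u_i$. We specify the result probabilities through the path likelihoods:

| Result of round $i$ | $\ell_1$ | $\ell_0$ |
|---|---|---|
| end | $a_i+\gamma u_i$ | $a_i-\gamma u_i$ |
| continue | $r^i-\gamma S_i$ | $r^i+\gamma S_i$ |

All entries are positive, and each column sums to the likelihood of reaching round $i$. The table therefore defines a process.

Under any common policy $q$, the records with result *end* in round $i$ contribute exactly $\gamma$ to $\operatorname{TV}(P_0^q,P_1^q)$. Hence $J\ge n\gamma=t$.

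Let $\mu$ be the law of the stationary symmetric Markov chain on signs with $\mathbb E[u_{i+1}\mid u_i]=ru_i$. Since $r\theta_{i+1}=\theta_i$, the sequence $\theta_iu_i$ is a mean-zero martingale in $(-1,1)$. Consequently,

$$q_1(u_{1:i})=\mu(u_{1:i})(1-\theta_iu_i),\qquad q_0(u_{1:i})=\mu(u_{1:i})(1+\theta_iu_i)$$

are consistent distributions of action sequences. They define two policies, to which we give a common root distribution.

In this domain, a record with result *end* in round $i$ has probability $\mu(u_{1:i})\,a_i(1-\theta_i^2)$ under both labels. Only records that continue through round $n$ contribute to the total variation. For these, the two probabilities differ by $2\mu(u_{1:n})\,|\gamma S_n+r^n\theta_nu_n|$. By (3),

$$J_{\rm fair}\le\gamma\,\mathbb E_\mu\Big|S_n+\frac r{1-r}u_n\Big|.$$

We have $\mathbb E S_n^2/n\to(1+r)/(1-r)$. The central limit theorem for finite ergodic Markov chains, together with this second moment bound, gives

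$$\mathbb E|S_n|\sim\sqrt{\frac{2n(1+r)}{\pi(1-r)}}.$$

Therefore

$$\limsup_{t\to0}\frac{g(t)\sqrt{\ln(1/t)}}t\le\sqrt{\frac{2(1+r)\ln(1/r)}{\pi(1-r)}}.$$

The right-hand side tends to $2/\sqrt\pi$ as $r\to1$. This proves Theorem 2. ∎

## Appendix D. Theorem 3: Necessity of the order

Suppose $f$ has violation at most $\epsilon$ in every ignorable domain. Fix a group, and let $F$ be its classifier on records containing all $n$ tests. Let $T_y^S$ average over the results in $S$ under label $y$. By conditional independence, operators for disjoint sets commute.

For $S\in\mathcal W$, put

$$\Delta_y(x_S)=f(S,x_S)-T_y^{S^c}F(x_S).$$

Consider the policy that performs $S$, stops if $x_S$ lies in a set $\mathcal D$, and otherwise performs all remaining tests. The mean of $f$ under label $y$ is

$$\mathbb E_yF+\sum_{x_S\in\mathcal D}P_y(x_S)\Delta_y(x_S).$$

Holding another group's policy fixed shows that these means lie in an interval of length $2\epsilon$. Taking $\mathcal D=\{\Delta_y>0\}$ and $\mathcal D=\{\Delta_y<0\}$ gives

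$$\sum_{x_S}P_y(x_S)\,|\Delta_y(x_S)|\le2\epsilon.\tag{7}$$

*Part (a).* Here $\epsilon=0$. If test $i$ is optional, the set of all other tests belongs to $\mathcal W$. By (7) and full support, $T_0^{\{i\}}F=T_1^{\{i\}}F$.

Let $O$ be the set of optional tests. Replacing one commuting operator at a time gives $T_0^OF=T_1^OF$. This common function takes values in $[0,1]$ and uses only mandatory tests. Those tests are always performed, and all results may be regarded as drawn in advance. Its mean under any policy is therefore $\mathbb E_yF$, which is the rate of $f$ by Lemma 1.

*Part (b).* Write

$$\mathbb E_1F-\mathbb E_0F=T_1^S\big(T_1^{S^c}-T_0^{S^c}\big)F+T_0^{S^c}\big(T_1^S-T_0^S\big)F.$$

The first term is $\sum_{x_S}P_1(x_S)(\Delta_0-\Delta_1)$. By (7) and $P_1(x_S)\le\Lambda P_0(x_S)$, it is at most $2(1+\Lambda)\epsilon$ in absolute value. Exchanging the two sets and the two labels bounds the second term in the same way. ∎

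## Appendix E. Proposition 2: Computation and estimation

Let $\delta=1/\lceil H/\epsilon\rceil$. Process the states in reverse topological order, with $\tilde\rho=\min(w_0,w_1)$ at leaves. Form $\tilde\rho_{h,u}$ from the children by (1).

Define $\tilde\rho_h$ as the minimum of all functions $w_0\alpha+w_1\beta$ that majorize every $\tilde\rho_{h,u}$ and have $\alpha,\beta\in\{0,\delta,\dots,1\}$. Both $(1,0)$ and $(0,1)$ qualify. By (F1), $\tilde\rho_h$ is the risk function of an experiment with at most $2/\delta$ outcomes, whose probabilities are multiples of $\delta$.

Each grid point can be checked at the breakpoints of the functions $\tilde\rho_{h,u}$. The kernels exist by (F2) and can be found by linear programming. Since $H$ is at most the number of states, the total time is polynomial. The proof of Theorem 1(a) applies unchanged.

Let $\rho_h'$ be the result of applying (2) to the functions $\tilde\rho_{h,u}$. It is a risk function, so it is the minimum of its linear majorants with coefficients in $[0,1]$. Rounding these coefficients upwards gives

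$$\tilde\rho_h\le\rho_h'+\delta(w_0+w_1).$$

Equations (1)–(2) are monotone, and adding a multiple of $w_0+w_1$ to all children adds the same multiple to the parent. The total excess is therefore at most $H\delta(w_0+w_1)\le\epsilon(w_0+w_1)$.

Finally, couple the true and estimated processes step by step. For every label, group and policy, their record laws are within total variation $H\eta$. The rules are exactly fair for the estimated process, so their true violation is at most $2H\eta$. Every classifier's error, and hence the minimax error, differs between the two processes by at most $H\eta(w_0+w_1)$. Applying this once to $f_w$ and once to the minimax error gives the stated bound. ∎
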